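# Sharp Stationarity Thresholds for Factor Network Autoregressions with Serially Dependent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factor network autoregression (FNAR), an $N$-dimensional time series has transition matrix $\rho I+B_t$, where $B_t$ combines random network factors with signed weights. Barigozzi, Cavaliere and Moramarco (2025) state a stationarity condition which, with one mean-zero factor, reads $\rho^2+s<1$, where $s$ is the spectral radius of $\mathbb E[B_t\otimes B_t]$. We show that this condition is not sufficient under serial dependence, and we determine how small $s$ must be. For stationary ergodic networks and i.i.d. Gaussian errors independent of them, the largest bound on $s$ that guarantees a strictly stationary solution is asymptotically $(1-|\rho|)^2/N$. If the network is Gaussian at each date, it is asymptotically $(1-|\rho|)^2/\sqrt N$. If standardized linear combinations of the weights have sub-Weibull tails with exponent $\tau\in[1,2]$, it has order $N^{-\max(1/2,\,2/\tau-1)}$, up to logarithms when $\tau\le4/3$. For Gaussian network processes and $\rho=0$, we also find the order of the threshold for weak stationarity at every level of serial correlation. The classical bound $s<1$ survives as $N\to\infty$ if and only if that level is $o(N^{-1/2})$.

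## 1. Introduction

Networks of trade and financial links change slowly, so an autoregression driven by them has coefficient matrices that are both random and serially dependent. When the weights are nonnegative and row-normalized, a bound on row sums gives stationarity whatever the dependence. The FNAR of Barigozzi, Cavaliere and Moramarco (2025), henceforth BCM, replaces the observed networks by their principal components. These are typically contrasts between layers, with weights of both signs, and it is natural to seek a stationarity condition that gives credit for cancellation.

To state the problem, write the FNAR as

$$
y_t=(\rho I+B_{t-1})y_{t-1}+\alpha\iota+\nu_t,\qquad B_t:=\frac1N\sum_{j=1}^r\beta_jF_{j,t},\tag{1.1}
$$

where $F_{1,t},\dots,F_{r,t}$ are the $N\times N$ network factors. Let $s$ be the spectral radius of $\mathbb E[B_t\otimes B_t]$, which we call the *stability index*. For one mean-zero factor, Proposition 5.1 of BCM asserts that (1.1) has a weakly stationary causal solution if $\rho^2+s<1$. It places no restriction on the serial dependence of the factor.

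We first give a counterexample, in which the weights are bounded and uncorrelated across links and dates. We then ask how far a condition of this kind can go: what is the largest bound on $s$ that guarantees a strictly stationary solution? The answers are as follows.

| Networks | Threshold, divided by $(1-\lvert\rho\rvert)^2$ |
|---|---|
| Serially independent (benchmark) | $1$ |
| Gaussian at each date | $(1+o(1))\,N^{-1/2}$ |
| Tail exponent $4/3<\tau\le2$ | of order $N^{-1/2}$ |
| Tail exponent $1\le\tau\le4/3$ | of order $N^{1-2/\tau}$, up to logarithms |
| Unrestricted | between $1/N$ and $1/(N-1)$ |

Serial dependence therefore costs a power of the number of nodes, and the power is determined by the tails of the network at a single date. The table allows arbitrary network coefficients. If their norm is bounded, the transition moves from $\tau=4/3$ to $\tau=1$.

We also study weak stationarity of Gaussian network processes with serial correlation at most $\delta$. At $\rho=0$, the threshold has order $1/(1+\min(\delta,1)\sqrt N+\delta)$.

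All the sufficient conditions use one change of coordinates, which balances what a node sends with what it receives. Explicit network processes give the matching bounds.

Section 2 discusses earlier work. Section 3 presents the model and the counterexample, Section 4 states the thresholds, and Section 5 concludes. Proofs are in Appendices A and B.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B,H\rangle:=\operatorname{tr}(B'H)$. The vector of ones is $\iota$. Matrix inequalities refer to the positive semidefinite order. The letter $C$ denotes positive constants, which are absolute unless stated otherwise.

## 2. Related literature

For i.i.d. coefficient matrices, the Kronecker criterion is due to Nicholls and Quinn (1981), on whose result BCM's argument draws. For stationary ergodic coefficients, a negative Lyapunov exponent gives strict stationarity (Brandt, 1986; Bougerol and Picard, 1992). That serial dependence changes the moment conditions is well known from doubly stochastic models (Tjøstheim, 1986; Anděl, 1991) and Markov-switching models (Francq and Zakoïan, 2001; Tai, 2026). The conditions in those works use the dynamics of the coefficients. We study the worst case over the dynamics.

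For network autoregressions, Zhu et al. (2017) treat a fixed network and Krampe (2019) a dynamic one. Their explicit conditions bound absolute weights and so do not use cancellation. Sutter, Fawzi and Renner (2021) give general bounds on Lyapunov exponents. Altschuler and Parrilo (2020) express the exponent of rank-one matrices through the overlaps of consecutive matrices, which is the mechanism behind our examples.

The closest precedent for Theorem 4.1 is the approximation of the joint spectral radius by Kronecker products and ellipsoidal norms (Blondel and Nesterov, 2005), and its sufficiency part is a short argument of the same kind. Our change of coordinates adapts the balanced realization of Moore (1981). Shalit and Shamovich (2025) give a general theory of such similarities, and $\|\mathbb E[B\otimes B]\|^{1/2}$ is the operator Hilbert space norm of Pisier (1996), whose use of complex interpolation we follow in Lemma B.6.

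After balancing, the noncommutative Khintchine inequality gives the Gaussian order up to a logarithm. We remove the logarithm and find the constant. For heavier tails we combine generic chaining with a sorted block decomposition, a device used for independent entries by Latała, van Handel and Youssef (2018). To our knowledge, the Gaussian threshold, the transition at $4/3$ and the tolerance $N^{-1/2}$ for serial correlation are new.

## 3. Model

Let $A_t:=\rho I+B_t$ and $\Pi_T:=A_T\cdots A_1$. The following two assumptions hold throughout.

**Assumption 1 (Networks).** *The process $\{B_t\}$ is strictly stationary and ergodic, $B_t$ has zero diagonal, $\mathbb E\|B_t\|^2<\infty$, and $|\rho|<1$.*

**Assumption 2 (Errors).** *The $\nu_t$ are i.i.d. $\mathcal N(0,V)$, with $V$ positive definite, and are independent of $\{B_t\}$.*

The matrix $V$ may have a factor structure. Normality of the errors is used only to prove explosion.

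A solution of (1.1) is *causal* if $y_t$ is a function of $\{(B_u,\nu_u):u\le t\}$. We call the FNAR *explosive* if its Lyapunov exponent $\gamma:=\lim_T T^{-1}\log\|\Pi_T\|$ is positive. An explosive FNAR has no causal solution that is either strictly or weakly stationary (Lemma B.1).

Assumption 9 of BCM requires $I-\mathbb E[A_t]$ to be invertible and $\rho^2+s_0$ to be bounded below one. Here $s_0$ is the spectral radius of $N^{-2}\sum_j\beta_j^2\mathbb E[F_{j,t}\otimes F_{j,t}]$. We have $s=s_0$ when $r=1$. In general $s\le rs_0$, by the Cauchy–Schwarz inequality and Lemma B.2(i). Their condition omits the cross-products between factors and between $\rho I$ and $B_t$, which is easily repaired. In the next example all these cross-products have mean zero.

**Proposition 3.1 (An explosive white-noise network).** *Let $a_t$ be i.i.d. uniform on $\{-1,1\}^N$, with $N\ge4$. Take $r=1$, $\rho=0$, $\beta_1=3/2$ and*

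$$
(F_{1,t})_{ij}=a_{t,i}\,a_{t-1,j}\quad(i\ne j),\qquad (F_{1,t})_{ii}=0 .
$$

*The off-diagonal weights have mean zero and unit variance and are uncorrelated across links and dates. Moreover $s\le9/16$, but the FNAR is explosive.*

This example satisfies the hypotheses of BCM's Proposition 5.1. Its factor has the same mean and autocovariances as the i.i.d. Gaussian factor in their simulations.

Nonnegative, row-normalized layers do not prevent the failure. Let $\widetilde F_t$ be the above factor on $n\ge4$ nodes, let $N=4n$, and let $J$ be the matrix in Lemma B.7(iii). Set

$$
F_{1,t}=\tfrac{N}{N-1}(\iota\iota'-I),\qquad F_{2,t}=2\widetilde F_t\otimes J .
$$

For $|\lambda|\le1$, the layer $F_{1,t}+\lambda F_{2,t}$ is nonnegative, with zero diagonal and row sums $N$. With $\beta=(0,3)'$, the index is unchanged and the FNAR is explosive.

**Definition 3.1.** *Fix $N$, $\rho$ and a class of network processes. Its threshold $s^*$ is the infimum of $s$ over the processes in the class for which (1.1) has no strictly stationary causal solution. Its weak threshold $s^w$ is defined in the same way for weak stationarity.*

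Thus $s<s^*$ is a sufficient condition on the class, and no larger constant can replace $s^*$.

For serially independent networks, $s^*=s^w=(1-|\rho|)^2$. Sufficiency is the case $\delta=0$ of the proof of Theorem 4.4(i), which does not use normality in that case. A constant network gives necessity.

## 4. Theory

### 4.1 Assumptions

The next two assumptions are imposed only where stated.

**Assumption 3 (Tails).** *For some $\tau\in[1,2]$ and $K\ge4$, all $N\times N$ matrices $H$ and all $p\ge2$,*

$$
\|\langle B_t-\mathbb EB_t,H\rangle\|_{L^p}\le Kp^{1/\tau}\,\|\langle B_t-\mathbb EB_t,H\rangle\|_{L^2}.
$$

The cases $\tau=2$ and $\tau=1$ are sub-Gaussian and sub-exponential tails. The mean, the covariances between links and the serial dependence are unrestricted.

**Assumption 4 (Serial correlation).** *The process $\{B_t\}$ is jointly Gaussian and, for some $\delta\ge0$, all $T$ and all $H_1,\dots,H_T$,*

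$$
\Big|\operatorname{Var}\Big(\sum_{t=1}^T\langle B_t,H_t\rangle\Big)-\sum_{t=1}^T\operatorname{Var}\langle B_t,H_t\rangle\Big|\le\delta\sum_{t=1}^T\operatorname{Var}\langle B_t,H_t\rangle .
$$

Serial independence corresponds to $\delta=0$. A Gaussian AR(1) network with scalar coefficient $\phi\in[0,1)$ satisfies the assumption with $\delta=2\phi/(1-\phi)$.

### 4.2 Strict stationarity

**Theorem 4.1 (Unrestricted networks).** *Let $N\ge3$.*

*(i) For the class of all processes satisfying Assumption 1,*

$$
\frac{(1-|\rho|)^2}{N}\le s^*\le\frac{(1-|\rho|)^2}{N-1}.
$$

*(ii) Whenever $(1-|\rho|)^2/(N-1)<s<1-\rho^2$, there are two FNARs with index $s$ and the same law of $B_t$, one weakly stationary and the other explosive.*

By part (ii), higher moments of a single network cannot close the gap. Joint moments of several networks close it only slowly.

**Proposition 4.1 (Windows of $k$ dates).** *Let $\rho=0$, $N\ge4$ and $k\ge1$. For the class in which any $k$ consecutive networks are independent,*

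$$
N^{-1/k}\le s^*\le\lfloor(N/4)^{1/k}\rfloor^{-1}.
$$

A criterion based on the law of $k$ consecutive networks cannot distinguish these processes from i.i.d. ones. To be valid and to lose only a constant factor in the i.i.d. case, it needs $k$ at least of order $\log N$.

**Theorem 4.2 (Gaussian networks).** *Let $N\ge4$ and $g_N:=N^{1/4}+CN^{1/6}\sqrt{\log N}$. For the class in which the entries of $B_t$ are jointly Gaussian at each date,*

$$
\frac{(1-|\rho|)^2}{g_N^2}\le s^*\le\frac{(1-|\rho|)^2\sqrt{N-1}}{N-3}.
$$

*In particular, $s^*\sim(1-|\rho|)^2/\sqrt N$ as $N\to\infty$, uniformly in $\rho$.*

The examples explain the two exponents. Suppose a network sends a shock in a random direction. An independent rank-one network at the next date picks up a share $1/N$ of its squared size, whereas a dependent one can pick up all of it. In Theorem 4.1 this happens at every date. The extremal Gaussian network is a star, in which the shock returns to a fixed hub at every second date. The factor $N$ is then gained once every two dates.

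**Theorem 4.3 (Sub-Weibull networks).** *Let $N\ge16$, and consider the class satisfying Assumption 3 with given $\tau$ and $K$. In (i) and (ii), $C$ depends only on $\tau$ and $K$.*

*(i) If $4/3<\tau\le2$, then*

$$
C^{-1}N^{-1/2}\le\frac{s^*}{(1-|\rho|)^2}\le CN^{-1/2}.
$$

*(ii) If $1\le\tau\le4/3$, then*

$$
\frac{N^{1-2/\tau}}{C\log^3N}\le\frac{s^*}{(1-|\rho|)^2}\le CN^{1-2/\tau}.
$$

*(iii) Restrict the class further by $\mathbb E\|B_t\|_F^2\le b^2$, for a fixed $b\ge2$. Then $s^*$ has exact order $N^{-1/2}$ for every $\tau\in(1,2]$, and exact order $N^{-1}$ for $\tau=1$. The constants depend on $\tau$, $K$, $b$ and $\rho$.*

Two structures compete in (i) and (ii). The star is the worst case, in order of magnitude, when $\tau>4/3$. For heavier tails it is overtaken by a persistent rank-one component hidden in Gaussian noise.

BCM normalize the factors so that $\mathbb E\|B_t\|_F^2=\|\beta\|^2$. Part (iii) therefore describes their asymptotic setting, in which $\beta$ is fixed. The examples for Theorems 4.1(i) and 4.2 have bounded $\|\beta\|$. The other results do not restrict it.

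### 4.3 Weak stationarity

**Theorem 4.4 (Gaussian network processes).** *Let $N\ge4$, consider the class satisfying Assumption 4, and put $\kappa:=\min(\delta,1)$.*

*(i) The FNAR has a unique weakly stationary causal solution if*

$$
|\rho|+\sqrt s\,\big(1+\sqrt\kappa\,g_N+C\sqrt\delta\big)<1 .
$$

*(ii) If $\rho=0$, then $s^w\le\min\{(1+\kappa^2N)^{-1/2},\,C/(1+\delta)\}$.*

*Consequently, for $\rho=0$,*

$$
\frac{C^{-1}}{1+\kappa\sqrt N+\delta}\le s^w\le\frac{C}{1+\kappa\sqrt N+\delta},
$$

*and along any sequence $\delta=\delta_N$ we have $s^w\to1$ if and only if $\delta_N\sqrt N\to0$.*

The term $\kappa\sqrt N$ arises from lagged reciprocity: today's link in one direction predicts tomorrow's link in the other. In the extremal example, each link on its own is i.i.d. over time. The term $\delta$ arises from rare long spells of large weights, and would also be present in a scalar model.

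## 5. Conclusions

We have determined what the Kronecker stability index can guarantee for an FNAR with serially dependent factors. The loss is substantial even at moderate dimensions. With $\rho=0$ and $N=24$, the size of BCM's application, the threshold lies between $1/24$ and $1/23$ in general and is below $0.23$ for Gaussian networks.

These are worst cases, and they do not imply that BCM's fitted model is explosive. Their results on estimating the factors and loadings do not involve $y_t$ and are unaffected. We leave open whether the logarithmic gap in Theorem 4.3(ii) can be removed for $1<\tau\le4/3$.

## Appendix A. Proofs of the main results

Write $\Phi(P):=\mathbb E[B_tPB_t']$. The exponent $\gamma$ is invariant under a fixed similarity. By subadditivity and Jensen's inequality, for every invertible $R$,

$$
\gamma\le\log\big(|\rho|+\mathbb E\|RB_tR^{-1}\|\big).\tag{A.1}
$$

To prove sufficient conditions, we take $\sigma>\sqrt s$ arbitrarily close to $\sqrt s$ and use the matrices $Y_t=\sigma^{-1}SB_tS^{-1}$ of Lemma B.2. In the examples, $c\neq0$ is a scalar with $\rho c\ge0$, and indices are computed by Lemma B.2(i). Lemma B.1 converts bounds on $\Pi_T$ into statements about solutions.

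### A.1 Proof of Proposition 3.1

Distinct weights are products of distinct pairs of independent signs, so they are centred and orthonormal. Hence $\Phi(I)=\beta_1^2(N-1)N^{-2}I$ and $s\le9/16$. Since $F_{1,t}a_{t-1}=(N-1)a_t$,

$$
\Pi_Ta_0=\Big(\frac{3(N-1)}{2N}\Big)^Ta_T .
$$

Thus $\gamma\ge\log(9/8)$. ∎

### A.2 Proof of Theorem 4.1

By (B.1), $\mathbb E\|Y_t\|_F^2\le\sqrt N\,\|\mathbb E[Y_tY_t']\|_F\le N$. Then (A.1) gives $\gamma\le\log(|\rho|+\sigma\sqrt N)$, which proves the lower bound in (i).

Let $\{a_j\}$ be the stationary random walk on $\{-1,1\}^N$ that flips one uniformly chosen coordinate at each step. Put

$$
B^{(j)}=c\,\frac{a_ja_j'-I}{N-1},
$$

and hold each matrix for $L$ dates as in Lemma B.7(i). Then $\Phi(I)=c^2I/(N-1)$, so $s=c^2/(N-1)$.

With $u_j=a_j/\sqrt N$, we have $u_j'u_{j+1}=1-2/N\ge1/3$ and

$$
(\rho I+B^{(j)})^L=(\rho+c)^L\{u_ju_j'+\varepsilon(I-u_ju_j')\},\qquad \varepsilon=\Big(\frac{\rho-c/(N-1)}{\rho+c}\Big)^L .
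$$

Take $L$ large enough that $|\varepsilon|\le1/54$. If $x\neq0$ and $|u_j'x|\ge\|x\|/6$, the image of $x$ is

$$
\tilde x=(\rho+c)^L(u_j'x)(u_j+w),\qquad\|w\|\le1/9 .
$$

Therefore

$$
\|\tilde x\|\ge|\rho+c|^L\frac{\|x\|}6,\qquad \frac{|u_{j+1}'\tilde x|}{\|\tilde x\|}\ge\frac{1/3-1/9}{1+1/9}>\frac16 .
$$

Starting from $x=u_1$ and iterating gives $\gamma\ge\log(|\rho|+|c|)-L^{-1}\log6$. This is positive for large $L$ whenever $|c|>1-|\rho|$, which completes (i).

For i.i.d. draws from the same law, $\mathbb E[A_tA_t']=(\rho^2+s)I$. Hence $\mathbb E\|\Pi_T\|_F^2=N(\rho^2+s)^T$, and (ii) follows. ∎

### A.3 Proof of Proposition 4.1

Independence and $k$ applications of (B.1) give $\mathbb E\|Y_k\cdots Y_1\|_F^2\le N$. By subadditivity, $\gamma\le\log\sigma+(2k)^{-1}\log N$. This is the lower bound.

Let $d=\lfloor(N/4)^{1/k}\rfloor$, and let $u_t$ be i.i.d. uniform unit vectors in $\mathbb R^d$. On $(\mathbb R^d)^{\otimes k}$ define

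$$
B_t(v_1\otimes\cdots\otimes v_k)=c\,(u_{t-k}'v_1)\,v_2\otimes\cdots\otimes v_k\otimes u_t .
$$

Any $k$ consecutive matrices involve disjoint pairs of the $u_t$, so they are independent. Also $\Phi(I)=c^2I/d$.

The matrix $B_t$ maps $u_{t-k}\otimes\cdots\otimes u_{t-1}$ to $c\,u_{t-k+1}\otimes\cdots\otimes u_t$. Hence $\gamma\ge\log|c|$, which is positive if $s>1/d$. Lemma B.7(iii) transfers the example to $N$ nodes. ∎

### A.4 Proof of Theorem 4.2

Lemmas B.2(iii) and B.3 give $\mathbb E\|Y_t\|\le g_N$. The lower bound follows from (A.1).

Let $e$ be the first coordinate vector, $Q=I-ee'$, and $a\sim\mathcal N(0,Q)$. The star network $B=c(ae'+ea')$ has zero diagonal. For $D=Q+\sqrt{N-1}\,ee'$,

$$
\Phi(D)=c^2\{\sqrt{N-1}\,Q+(N-1)ee'\}=c^2\sqrt{N-1}\,D.\tag{A.2}
$$

Thus $s=c^2\sqrt{N-1}$.

The matrix $B$ has eigenvalue $c\|a\|$, with unit eigenvector $u=(e+a/\|a\|)/\sqrt2$. For a unit vector $x$, the variable $\sqrt2\,u'x$ is distributed as $e'x+\|Qx\|\zeta$. Here $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$, and its density is bounded because $N\ge4$.

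If $\|Qx\|\le1/2$, this variable has modulus at least $(\sqrt3-1)/2$. Otherwise its density is bounded uniformly in $x$. Hence $\inf_{\|x\|=1}\mathbb E\log|u'x|>-\infty$.

The function $z\mapsto\log(|\rho|+|c|\exp z)$ is convex and increasing. Also $\mathbb E\log\|a\|^2\ge-\log\mathbb E\|a\|^{-2}=\log(N-3)$. Therefore

$$
\mathbb E\log(|\rho|+|c|\,\|a\|)\ge\log\big(|\rho|+|c|\sqrt{N-3}\big).
$$

By Lemma B.7(ii), some process with this one-date law is explosive whenever $|c|\sqrt{N-3}>1-|\rho|$. ∎

### A.5 Proof of Theorem 4.3

*Lower bounds.* Assumption 3 is inherited by linear images of $B_t$. Lemmas B.5 and B.6 with $\theta=1$ give

$$
\mathbb E\|SB_tS^{-1}\|\le C\sigma N^{1/4}\sum_{l=0}^{\lfloor\log_2N\rfloor}2^{l(1/\tau-3/4)}\sqrt{l+1},
$$

where $C$ depends on $\tau$ and $K$. The sum is bounded if $\tau>4/3$. Otherwise it is at most $CN^{1/\tau-3/4}\log^{3/2}N$. Now (A.1) gives the lower bounds in (i) and (ii).

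For (iii) with $\tau>1$, take $\theta=2(1-1/\tau)\in(0,1]$. Then $1/\tau-1+\theta/4<0$, and the same lemmas give

$$
\mathbb E\|S^\theta B_tS^{-\theta}\|\le Cb^{1-\theta}(\sigma N^{1/4})^\theta .
$$

So $\gamma<0$ when $s\sqrt N$ is below a constant depending on $\tau,K,b,\rho$. For $\tau=1$, use Theorem 4.1.

*Upper bounds in (i) and (iii).* The star of Section A.4 satisfies Assumption 3 for every $\tau\le2$. The network of Section A.2 satisfies it for $\tau=1$. This follows from hypercontractivity: a polynomial $f$ of degree two in independent signs, or in Gaussian variables, has $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$.

Their mean squared Frobenius norms are $2c^2(N-1)$ and $c^2N/(N-1)$. Both are below $4$ when $|c|$ is close to the respective critical value.

*Upper bound in (ii).* Let $n=\lfloor N/4\rfloor\ge4$. Let $u$ be a uniform unit vector in $\mathbb R^n$, and put $Q_u=I-uu'$. Let $G$ be an independent standard Gaussian element of the space of symmetric $n\times n$ matrices with the Frobenius inner product. Define

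$$
B=c\,(Q_uGQ_u+n^{1/\tau}uu').
$$

It suffices to check Assumption 3 for symmetric $H$ with $\|H\|_F=1$. With $H_0=H-(\operatorname{tr}H/n)I$,

$$
c^{-1}\langle B-\mathbb EB,H\rangle=\langle G,Q_uHQ_u\rangle+n^{1/\tau}u'H_0u .
$$

The two terms are uncorrelated. The first has variance at least $1-2\mathbb E\|Hu\|^2=1-2/n\ge1/2$, and $L^p$ norm at most $\sqrt p$.

For the second, $|u'H_0u|\le1$. Writing $u=g/\|g\|$ with $g$ standard Gaussian, we also have $nu'H_0u=\mathbb E[g'H_0g\mid u]$. Jensen's inequality and hypercontractivity give

$$
\|u'H_0u\|_{L^p}\le\sqrt2\min(1,p/n)\le\sqrt2\,(p/n)^{1/\tau}.
$$

Assumption 3 therefore holds with constant $\sqrt2(1+\sqrt2)<4$.

By orthogonal invariance, $\Phi(I)=n^{-1}\mathbb E\|B\|_F^2\,I$. Hence

$$
s=c^2\{(n-1)/2+n^{2/\tau-1}\}\le2c^2n .
$$

Finally $Bu=cn^{1/\tau}u$, and $\mathbb E\log|u'x|$ is the same finite number for every unit vector $x$. By Lemma B.7(ii) and (iii), there is an explosive process on $N$ nodes whenever $|c|n^{1/\tau}>1-|\rho|$. Thus $s^*\le2(1-|\rho|)^2n^{1-2/\tau}$. ∎

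### A.6 Proof of Theorem 4.4

*Part (i).* Write $Y_t=M+Z_t$ with $M=\mathbb EY_t$, and fix $T$. Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_T)$ and $\Sigma_0$ its block-diagonal part. By Assumption 4,

$$
(1-\kappa)\Sigma_0\le\Sigma\le(1+\delta)\Sigma_0 .
$$

In distribution we may therefore write

$$
Z_t=\sqrt{1-\kappa}\,Z_t^0+\sqrt\kappa\,Z_t^1 .
$$

The two Gaussian sequences are independent, and both have the one-date law of $Z_t$. The first is i.i.d. The second has covariance matrix $\{\Sigma-(1-\kappa)\Sigma_0\}/\kappa\le p\Sigma_0$, where $p=1+\delta/\kappa$. If $\delta=0$, the second sequence is omitted.

Put $D_t=\rho I+\sigma\sqrt\kappa Z_t^1$, $\widetilde\Pi_t=S\Pi_tS^{-1}$ and $P_t=\mathbb E[\widetilde\Pi_t\widetilde\Pi_t'\mid Z^1]$. Then $P_0=I$ and

$$
\begin{aligned}
P_t={}&D_tP_{t-1}D_t'+\sigma(D_tP_{t-1}M'+MP_{t-1}D_t')\\
&+\sigma^2\big\{MP_{t-1}M'+(1-\kappa)\mathbb E[Z_t^0P_{t-1}Z_t^{0\prime}\mid Z^1]\big\}.
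\end{aligned}
$$

The matrix in braces lies between $0$ and $\Psi(P_{t-1})$, where $\Psi(P):=\mathbb E[Y_tPY_t']$. Lemma B.2 gives

$$
\|P_t\|_F\le(\|D_t\|+\sigma)^2\|P_{t-1}\|_F .
$$

We now use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if centred jointly Gaussian vectors $X_t$ have covariance matrix at most $p$ times its block-diagonal part, then $\mathbb E\prod_tf_t(X_t)\le\prod_t\|f_t(X_t)\|_{L^p}$ for nonnegative measurable $f_t$. It follows that

$$
\mathbb E\|\widetilde\Pi_T\|_F^2\le\sqrt N\,\mathbb E\|P_T\|_F\le N\,\big\|\,\|D_1\|+\sigma\big\|_{L^{2p}}^{2T}.
$$

By Lemma B.2(iii), $\operatorname{Var}(u'Z_1v)\le1$ for unit vectors $u,v$. Gaussian concentration and Lemma B.3 then bound the $L^{2p}$ norm of $\|Z_1\|$ by $g_N+C\sqrt p$. Since $\kappa p\le2\delta$,

$$
\big\|\,\|D_1\|+\sigma\big\|_{L^{2p}}\le|\rho|+\sigma\big(1+\sqrt\kappa g_N+C\sqrt\delta\big).
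$$

This is below one when $\sigma$ is close to $\sqrt s$, and Lemma B.1(iii) applies.

*Part (ii), first bound.* With $e$ and $Q$ as in Section A.4, let $a_t$ and $\xi_t$ be independent i.i.d. $\mathcal N(0,Q)$ sequences. Set

$$
w_t=\kappa a_{t-1}+\sqrt{1-\kappa^2}\,\xi_t,\qquad B_t=c(a_te'+ew_t').
$$

Equation (A.2) holds again, so $s=c^2\sqrt{N-1}$.

Each $\langle B_t,H_t\rangle$ has the form $h_t'a_t+f_t'w_t$ with $h_t,f_t$ orthogonal to $e$. Its variance is $\|h_t\|^2+\|f_t\|^2$. The covariances across dates sum to $2\kappa\sum_th_t'f_{t+1}$, so Assumption 4 holds.

We have $B_{t+1}B_te=c^2(w_{t+1}'a_t)e$. The variables $w_{t+1}'a_t$ are i.i.d., with second moment

$$
\kappa^2(N-1)(N+1)+(1-\kappa^2)(N-1)=(N-1)(1+\kappa^2N).
$$

Hence $\mathbb E\|\Pi_{2T}e\|^2=\{s^2(1+\kappa^2N)\}^T$, which is unbounded if $s>(1+\kappa^2N)^{-1/2}$.

*Part (ii), second bound.* Let $L=\lfloor1+\delta\rfloor$, let $\eta_t$ be i.i.d. standard normal, and let $e_1,e_2$ be coordinate vectors. Put

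$$
x_t=L^{-1/2}(\eta_t+\dots+\eta_{t-L+1}),\qquad B_t=cx_t(e_1e_2'+e_2e_1').
$$

Then $s=c^2$. Assumption 4 is immediate if $L=1$. If $L\ge2$, it follows from $\delta\ge L-1\ge1$ and $0\le\operatorname{Var}(\sum h_tx_t)\le L\sum h_t^2$.

Shift the mean of each of the $T+L-1$ variables $\eta_t$ entering $x_1,\dots,x_T$ to one. This change of measure has relative entropy $(T+L-1)/2$, so Jensen's inequality gives

$$
\log\mathbb E\prod_{t=1}^Tx_t^2\ge T\,\mathbb E\log(\sqrt L+\eta_1)^2-\frac{T+L-1}2\ge T(\log L-C)-\frac L2 .
$$

The last step uses that the density of $1+\eta_1/\sqrt L$ on $[-1/2,1/2]$ is bounded uniformly in $L$. Thus $\mathbb E\|\Pi_T\|^2$ is unbounded if $s>C/L$, and $L\ge(1+\delta)/2$.

The final assertions follow from (i), (ii) and $g_N\le CN^{1/4}$. ∎

## Appendix B. Auxiliary lemmata

**Lemma B.1 (Solutions).**

*(i) If $\gamma<0$, there is a unique strictly stationary solution, and it is causal.*

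*(ii) If $\gamma>0$, no causal solution is bounded in probability.*

*(iii) If $\mathbb E\|\Pi_T\|^2$ decays geometrically, there is a unique weakly stationary causal solution. If it is unbounded, there is none.*

*Proof.* Part (i) is the theorem of Brandt (1986), in the form given by Bougerol and Picard (1992, Theorem 1.1). The solution is

$$
y_t=\sum_{j\ge0}A_{t-1}\cdots A_{t-j}(\alpha\iota+\nu_{t-j}).
$$

Under geometric decay, this series converges in $L^2$ by independence. Backward iteration shows that every solution bounded in probability equals it.

For any causal solution, $y_{T+1}=\Pi_T\nu_1+R_T$, where $(\Pi_T,R_T)$ is independent of $\nu_1$. Given this pair, $y_{T+1}$ is Gaussian, with variance at least $\lambda_{\min}(V)\|\Pi_T\|^2$ in some direction. This proves (ii) and the rest of (iii). ∎

**Lemma B.2 (Balancing).** *Let $B$ be a square-integrable random square matrix, with map $\Phi$ and index $s$.*

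*(i) We have $s=\lim_k\{\operatorname{tr}\Phi^k(I)\}^{1/k}$. If $\Phi(D)=\lambda D$ for a positive definite $D$, then $s=\lambda$.*

*(ii) For every $\sigma>\sqrt s$ there is a real positive definite $S$ such that $Y=\sigma^{-1}SBS^{-1}$ satisfies, for all Hermitian $P$,*

$$
\|\mathbb E[YPY']\|_F\le\|P\|_F,\qquad\|\mathbb E[Y'PY]\|_F\le\|P\|_F.\tag{B.1}
$$

*(iii) We have $\|\mathbb EY\|\le1$, and $Z=Y-\mathbb EY$ satisfies (B.1) for all $P\ge0$.*

*Proof.* (i) The matrix of $\Phi$ is $\mathbb E[B\otimes B]$. If $W$ is a product of $k$ independent copies of $B$, then $\Phi^k(P)=\mathbb E[WPW']$. So the operator norm of $\Phi^k$, with respect to the Frobenius norm, lies between $N^{-1}\operatorname{tr}\Phi^k(I)$ and $\operatorname{tr}\Phi^k(I)$. Gelfand's formula gives the limit. The second claim holds because $\Phi$ preserves order and $I$ lies between two positive multiples of $D$.

(ii) By scaling, assume $\sigma=1$. With $\Phi^*(P)=\mathbb E[B'PB]$, the series

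$$
D_1=\sum_{k\ge0}\Phi^k(I),\qquad D_2=\sum_{k\ge0}\Phi^{*k}(I)
$$

converge, and $\Phi(D_1)\le D_1$, $\Phi^*(D_2)\le D_2$. Define $S$ by

$$
S^2=D_1^{-1/2}\big(D_1^{1/2}D_2D_1^{1/2}\big)^{1/2}D_1^{-1/2}.
$$

Then $S^2D_1S^2=D_2$, so $\Delta:=SD_1S=S^{-1}D_2S^{-1}$. The map $\Psi(P)=\mathbb E[YPY']$ satisfies $\Psi(\Delta)\le\Delta$ and $\Psi^*(\Delta)\le\Delta$. Hence $\Psi^*\Psi(\Delta)\le\Delta$.

Every Hermitian $P$ lies between $-x\Delta$ and $x\Delta$ for some $x>0$, and so do all its iterates under $\Psi^*\Psi$. The self-adjoint map $\Psi^*\Psi$ thus has bounded powers on the Hermitian matrices. Its norm is therefore at most one, which is (B.1).

(iii) With $M=\mathbb EY$ and $P\ge0$, we have $\Psi(P)=MPM'+\mathbb E[ZPZ']$, and both terms are positive semidefinite. The Frobenius norm is monotone on such matrices, and the same argument applies to $\Psi^*$. Taking $P=vv'$ gives $\|Mv\|\le\|v\|$. ∎

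For a centred random matrix $Z$, put $v(Z)^2:=\max(\|\mathbb E[Z'Z]\|,\|\mathbb E[ZZ']\|)$. The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that, for a centred Gaussian matrix $G$ and integers $p\ge1$,

$$
\mathbb E\operatorname{tr}(G'G)^p\le(Cp)^p\big\{\operatorname{tr}(\mathbb E[G'G])^p+\operatorname{tr}(\mathbb E[GG'])^p\big\}.
$$

Suppose $G$ has at most $d$ rows or at most $d$ columns. Since $\operatorname{tr}\mathbb E[G'G]=\operatorname{tr}\mathbb E[GG']\le d\,v(G)^2$, both traces on the right are at most $d\,v(G)^{2p}$. Taking $p=\lceil\log 2d\rceil$ gives

$$
\mathbb E\|G\|\le Cv(G)\sqrt{\log2d}.\tag{B.2}
$$

**Lemma B.3 (Gaussian norm).** *Let $N\ge4$. If a centred Gaussian $N\times N$ matrix $Z$ satisfies (B.1) for all $P\ge0$, then $\mathbb E\|Z\|\le N^{1/4}+CN^{1/6}\sqrt{\log N}$.*

*Proof.* Multiplying on each side by an orthogonal matrix, assume that $\mathbb E[Z'Z]$ and $\mathbb E[ZZ']$ are diagonal with decreasing entries. Both have Frobenius norm at most $\sqrt N$, so their $j$th diagonal entries are at most $\sqrt{N/j}$.

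Partition $Z$ so that $Z_{11}$ is $d\times d$, with $d=\lceil N^{1/3}\rceil$. Then

$$
\|Z\|\le\max(\|Z_{12}\|,\|Z_{21}\|)+\|Z_{11}\|+\|Z_{22}\| .
$$

By (B.1), $\mathbb E\|Z_{11}\|_F^2\le d$. By (B.2), $\mathbb E\|Z_{22}\|\le C(N/d)^{1/4}\sqrt{\log N}$.

For every vector $x$,

$$
\operatorname{Var}\|Zx\|^2=2\|\mathbb E[Zxx'Z']\|_F^2\le2\|x\|^4 .
$$

By polarization, each entry of $Z'Z$ has variance at most $2$. Let $R$ be the Frobenius norm of the leading $d\times d$ block of $Z'Z-\mathbb E[Z'Z]$. Then $\mathbb ER\le\sqrt2\,d$, and

$$
\|Z_{21}\|^2\le\|(Z'Z)_{11}\|\le\sqrt N+R .
$$

The same argument applies to $Z_{12}$, using $ZZ'$. Hence

$$
\mathbb E\max(\|Z_{12}\|,\|Z_{21}\|)\le\big(\sqrt N+2\sqrt2\,d\big)^{1/2}\le N^{1/4}+2\sqrt d .
$$

Adding the three bounds proves the lemma. ∎

In the next two lemmata, $C$ may depend on $\tau$ and $K$.

**Lemma B.4 (Rectangular blocks).** *Let $Z$ be centred, satisfy the moment inequality of Assumption 3, and have at most $d$ rows or at most $d$ columns. Then*

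$$
\mathbb E\|Z\|\le Cv(Z)\,d^{1/\tau-1/2}\sqrt{\log2d}.
$$

*Proof.* Assume that $Z$ has $d$ columns, and let $G$ be centred Gaussian with the same covariance. For any set $\mathcal H$ of at most $\exp(p)$ matrices, with $p\ge1$,

$$
\mathbb E\max_{H\in\mathcal H}\langle Z,H\rangle\le Cp^{1/\tau-1/2}\,\mathbb E\max_{H\in\mathcal H}\langle G,H\rangle.\tag{B.3}
$$

To see this, use the distance $\|\langle Z,H-H'\rangle\|_{L^2}$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides subsets $\mathcal H_k\subset\mathcal H$, with $|\mathcal H_0|=1$ and $|\mathcal H_k|\le2^{2^k}$, such that

$$
\max_H\sum_k2^{k/2}\operatorname{dist}(H,\mathcal H_k)\le C\,\mathbb E\max_H\langle G,H\rangle .
$$

We may take $\mathcal H_k=\mathcal H$ once $2^k\ge2p$. Generic chaining for sub-Weibull increments (Dirksen, 2015, Theorem 3.2) bounds the left side of (B.3) by $C\max_H\sum_k2^{k/\tau}\operatorname{dist}(H,\mathcal H_k)$. Only terms with $2^k<2p$ are nonzero, which gives (B.3).

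Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Let $\xi_1,\dots,\xi_{2^d}$ be independent standard Gaussian vectors, independent of $Z$ and $G$. Apply (B.3), conditionally on these vectors, to $\mathcal H=\{\xi_ix':i\le2^d,\ x\in\mathcal V\}$, with $p=3d$.

The maximum of $2^d$ independent standard normal variables has mean at least $\sqrt d/C$. Therefore

$$
\mathbb E_\xi\max_{i,x}\xi_i'Zx\ge C^{-1}\sqrt d\,\max_{x\in\mathcal V}\|Zx\|\ge(2C)^{-1}\sqrt d\,\|Z\| .
$$

By Gaussian concentration,

$$
\mathbb E_\xi\max_{i,x}\xi_i'Gx\le\mathbb E_\xi\max_i\|G'\xi_i\|\le\|G\|_F+\sqrt{2d}\,\|G\|\le3\sqrt d\,\|G\| .
$$

Thus $\mathbb E\|Z\|\le Cd^{1/\tau-1/2}\mathbb E\|G\|$, and (B.2) completes the proof. ∎

**Lemma B.5 (Sub-Weibull norm).** *Let the $N\times N$ matrix $Y$ satisfy the moment inequality of Assumption 3. Let $\theta\in(0,1]$ and $\omega\geq0$. Suppose that $\mathbb E\|PYQ\|_F^2\le\omega^2(pq)^{\theta/2}$ for all orthogonal projections $P,Q$ of ranks $p,q$. Then*

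$$
\mathbb E\|Y\|\le C\omega N^{\theta/4}\sum_{l=0}^{\lfloor\log_2N\rfloor}2^{l(1/\tau-1+\theta/4)}\sqrt{l+1}.
$$

*Proof.* Rank-one projections give $\|\mathbb EY\|\le\omega$, and $Z=Y-\mathbb EY$ satisfies the same hypothesis as $Y$.

Diagonalize $\mathbb E[Z'Z]$ and $\mathbb E[ZZ']$ as in Lemma B.3. The first $j$ diagonal entries of either matrix sum to at most $\omega^2(Nj)^{\theta/2}$. So the $j$th entry is at most $\omega^2N^{\theta/2}j^{\theta/2-1}$.

For each $l$, the positions $(i,j)$ with $2^l\le\min(i,j)<2^{l+1}$ form at most two disjoint rectangles. Each rectangle has a side of length at most $2^l$, and all its row and column indices are at least $2^l$. The corresponding submatrix $W$ of $Z$ therefore has

$$
v(W)\le\omega N^{\theta/4}2^{l(\theta/4-1/2)}.
$$

Apply Lemma B.4 to each rectangle and sum. ∎

**Lemma B.6 (Interpolation).** *Let $S$ and $\sigma$ be as in Lemma B.2(ii), and let $\mathbb E\|B\|_F^2\le b^2$. For $\theta\in(0,1]$ and orthogonal projections $P,Q$ of ranks $p,q$,*

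$$
\mathbb E\|PS^\theta BS^{-\theta}Q\|_F^2\le b^{2(1-\theta)}\sigma^{2\theta}(pq)^{\theta/2}.
$$

*Proof.* The function $f(z)=PS^zBS^{-z}Q$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$, with values in the Hilbert space of square-integrable random complex matrices.

For real $x$, the matrix $S^{\mathrm ix}$ is unitary, so $\mathbb E\|f(\mathrm ix)\|_F^2\le b^2$. With $\widetilde P=S^{-\mathrm ix}PS^{\mathrm ix}$ and $\widetilde Q=S^{-\mathrm ix}QS^{\mathrm ix}$, (B.1) gives

$$
\mathbb E\|f(1+\mathrm ix)\|_F^2=\sigma^2\operatorname{tr}\big(\widetilde P\,\mathbb E[Y\widetilde QY']\big)\le\sigma^2\sqrt{pq}.
$$

The three-lines theorem gives the bound at $z=\theta$. ∎

**Lemma B.7 (Holding and embedding).**

*(i) Let $\{B^{(j)}\}$ be stationary, ergodic and square-integrable, and let $U$ be independent of it and uniform on $\{0,\dots,L-1\}$. Then $B_t:=B^{(\lfloor(t+U)/L\rfloor)}$ is stationary and ergodic, with the same one-date law. Its exponent $\gamma$ is $1/L$ times the Lyapunov exponent of $\{(\rho I+B^{(j)})^L\}$.*

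*(ii) Suppose also that the $B^{(j)}$ are i.i.d. copies of a symmetric matrix with eigenvalue $\mu$ and corresponding unit eigenvector $u$. If $\mathbb E\log|\rho+\mu|>0$ and $\inf_{\|x\|=1}\mathbb E\log|u'x|>-\infty$, then $\gamma>0$ for all large $L$.*

*(iii) Let*

$$
J=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

*If $B_t$ is $n\times n$ and $N\ge4n$, then $B_t\otimes J$, padded with zeros to size $N$, has zero diagonal and zero row sums. It has the same index as $B_t$, inherits Assumption 3, and has an exponent $\gamma$ at least as large.*

*Proof.* (i) The process is a function of the tower of constant height $L$ over an ergodic system, and this tower is ergodic. To identify $\gamma$, evaluate its almost sure limit along complete blocks on the event $U=L-1$.

(ii) Let $-C_0$ be the infimum in the statement. Fix a unit vector $x_0$ and put $x_j=(\rho I+B^{(j)})^Lx_{j-1}$. By symmetry,

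$$
\|x_j\|\ge|u_j'x_j|=|\rho+\mu_j|^L\,|u_j'x_{j-1}| .
$$

Since $u_j$ is independent of $x_{j-1}$, we obtain $\mathbb E\log\|x_j\|\ge j(L\,\mathbb E\log|\rho+\mu|-C_0)$. Hence $\gamma\ge\mathbb E\log|\rho+\mu|-C_0/L$.

(iii) The matrix $J$ is symmetric, has zero diagonal and zero row sums, and has eigenvalues $1,-1,0,0$. The new matrix is a linear image of $B_t$, and a fixed orthogonal similarity turns it into $B_t\oplus(-B_t)\oplus0$. The claims follow from this form and Lemma B.2(i). ∎
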